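\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Cor}{Corollary}
\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\ip}[2]{\langle #1\,|\,#2\rangle}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp Bounds for Greedy Projection Maximization\\ with Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vector in a Hilbert space is to be projected onto the span of an independent set of a rank-$K$ matroid, and the set is to be chosen so that the projection is as long as possible. Wang, Zhang, Chong, Pezeshki, and Scharf bounded the performance of \emph{forward regression} and \emph{orthogonal matching pursuit} on this problem through an elemental curvature $\kappa$ and a principal angle $\phi$. We give sharp bounds in both parameters. For $\kappa>1$, we raise their ratio $1/(1+\kappa^{2K-1})$ for forward regression to $1/(1+\kappa^{K-1})$, and show that this is the exact worst case. In terms of the angle, their guarantee needs $\phi>\pi/3$ and decays exponentially in $K$, while later results on weak submodularity give order $K^{-2}$ for the greedy algorithm. We show that, for both algorithms and every fixed $\phi\in(0,\pi/2)$, the true order is $K^{-4/3}$, and we identify the leading constant. We also determine the worst-case relative loss, up to absolute constant factors, for all $K$ and $\phi$. The ratio tends to $1$ exactly when $\sqrt K\cot\phi\to0$.
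\end{abstract}

\section{Introduction}

Let $X$ be a finite \emph{ground set} of unit vectors in a real Hilbert space, let $\eta$ be a vector of interest, and let $(X,I)$ be a matroid of rank $K\ge2$. Write $\mathcal P_\eta(E)$ for the projection of $\eta$ onto $\spn(E)$. We study the problem
\begin{equation}\label{obj}
\text{maximize } f(E)=\|\mathcal P_\eta(E)\|^2\quad\text{subject to } E\in I,
\end{equation}
as formulated by Wang \emph{et al.}~\cite{wang}.

\subsection{Motivating Examples}

The following applications are discussed in more detail in \cite{wang}.
\begin{enumerate}
\item \emph{Variance bounds.} If $\eta$ is the error of an unbiased estimator and $X$ consists of score functions, then each $f(E)$ is a lower bound on the variance. Problem \eqref{obj} asks for the best admissible one.
\item \emph{Sensor selection.} If $X$ consists of sensor outputs, then $f(E)$ is the variance explained by the best linear estimator that uses $E$. Allowing one operating mode per sensor gives a partition matroid.
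\item \emph{Sparse approximation.} If $X$ is a dictionary, then $\|\eta\|^2-f(E)$ is the least squared error on the support $E$, and $I$ lists the permitted supports.
\end{enumerate}

Since \eqref{obj} is NP-hard \cite{natarajan}, it is often solved greedily. Start with $G_0=\emptyset$. Call $e\notin G_{j-1}$ \emph{feasible at step $j$} if $G_{j-1}+e\in I$, where $E+e$ stands for $E\cup\{e\}$. For $j=1,\dots,K$, choose a feasible element $g_j$ of largest score and set $G_j=G_{j-1}+g_j$. In terms of the residues $r_j=\eta-\mathcal P_\eta(G_j)$, the scores of forward regression and of orthogonal matching pursuit are, respectively,
\begin{equation}\label{scores}
\frac{|\ip{r_{j-1}}{e}|}{\dist(e,\spn(G_{j-1}))}
\qquad\text{and}\qquad |\ip{r_{j-1}}{e}|,
\end{equation}
with $0/0=0$. The square of the first score is the gain in $f$ from adding $e$. Ties are broken arbitrarily. We write $\OPT$ for an optimal solution; since $f$ is monotone, we take $|\OPT|=K$.

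\subsection{Main Contributions}

The main results of \cite{wang} are guarantees for these two algorithms under a non-uniform matroid. We improve them in each of the two parameters used there, which are defined in Section~\ref{sec:prelim}.

For curvature $\kappa>1$, we show that the worst-case ratio of forward regression is exactly $1/(1+\kappa^{K-1})$ (Theorems~\ref{thm:curv} and~\ref{thm:curvtight}). The guarantee for orthogonal matching pursuit improves in a similar way.

For principal angle $\phi$, we show that the worst case of $f(\OPT)/f(G_K)$, for either algorithm, is
\[
1+\Theta\big(\sqrt K\cot\phi+K^{4/3}\cot^2\phi\,\cos^{2/3}\phi\big),
\]
with absolute constants (Theorem~\ref{thm:angle} and Corollary~\ref{cor}). As $K\cos^2\phi\to\infty$, it is asymptotic to
\[
C_*\,(K\cot\phi)^{4/3}(\csc\phi-1)^{2/3},
\]
where $C_*\in[1,2^{1/3}]$ is determined by a planar differential equation (Theorem~\ref{thm:sharp}). For uniform matroids the corresponding quantity is asymptotic to $K\cot^2\phi$ (Theorem~\ref{thm:uniform}). At a fixed angle, a non-uniform constraint therefore costs the greedy algorithms a further factor of order $K^{1/3}$.

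\section{Curvature, Principal Angle, Matroid, and Related Work}\label{sec:prelim}

We begin with the parameters of \cite{wang}. We then survey the known bounds and derive the geometric facts used in the proofs.

Write $f(e\mid E)=f(E+e)-f(E)$. The \emph{forward elemental curvature} $\hat\kappa$ is the least constant such that
\[
f(e\mid E+e')\le\hat\kappa f(e\mid E)
\]
whenever $|E|\le2K-2$, $e,e'\notin E$, and $f(e'\mid E)\le f(e\mid E)$. The \emph{backward elemental curvature} $\bar\kappa$ is the least constant such that $f(e\mid E+e')\le\bar\kappa f(e'\mid E)$ when instead $f(e'\mid E)\ge f(e\mid E)$. The first controls the second.

\begin{Lemma}\label{lem:curv}
If $|E|\le 2K-2$ and $e,e'\notin E$, then $f(e\mid E+e')\le\hat\kappa\max\{f(e\mid E),f(e'\mid E)\}$. In particular, $\bar\kappa\le\hat\kappa$.
\end{Lemma}
\begin{IEEEproof}
Adding the two elements in either order gives
\begin{equation}\label{sym}
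f(e\mid E+e')-f(e\mid E)=f(e'\mid E+e)-f(e'\mid E).
\end{equation}
If $f(e'\mid E)\ge f(e\mid E)$, it follows that $f(e\mid E+e')\le f(e'\mid E+e)\le\hat\kappa f(e'\mid E)$. The other case is the definition.
\end{IEEEproof}

The \emph{principal angle} of $X$ is the smallest angle between an element $e$ and $\spn(E)$, over all $E\subset X\setminus\{e\}$ with $|E|\le2K-2$. Whenever $\phi\in(0,\pi/2]$ appears, the principal angle is assumed to be at least $\phi$. We abbreviate
\[
s=\sin\phi,\quad c=\cos\phi,\quad t=\cot\phi,\quad a=\csc\phi-1,\quad
\rho=\sqrt K\,t,\quad \tau=\sqrt K\,c .
\]
Note that $\tau\le\rho$ and $2a\le t^2$.

A nonempty family $I$ is a \emph{matroid} if it is closed under taking subsets and the smaller of two members can always be enlarged, within $I$, by an element of the larger. Its maximal members are \emph{bases}, and their common size is the rank. Minimal sets outside $I$ are \emph{circuits}. The matroid is \emph{uniform} if $I$ contains every set of size at most $K$. Our examples use \emph{partition matroids}, in which $X$ is divided into parts and at most one element may be taken from each.

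Fix either of the two algorithms. Let $\Gamma(K,\phi)$ be the supremum of $f(\OPT)/f(G_K)$ over all instances of rank $K$ with principal angle at least $\phi$ and $f(\OPT)>0$. Let $\Gamma_{\rm u}(K,\phi)$ be the supremum restricted to uniform matroids. Every statement below about these quantities holds for both algorithms.

\subsection{Related Work}

For monotone submodular objectives, the greedy algorithm has ratio $1/2$ under any matroid \cite{fisher}. The function in \eqref{obj} need not be submodular. Adapting the elemental curvature of \cite{zwang}, Wang \emph{et al.}~\cite[Thm.~5]{wang} proved a guarantee for forward regression which, by Lemma~\ref{lem:curv}, reads
\begin{equation}\label{old}
f(G_K)\ge\frac{f(\OPT)}{1+\hat\kappa^{2K-1}}\qquad(\hat\kappa\ge1).
\end{equation}
Their Theorem~6, for orthogonal matching pursuit, involves a third curvature and has a denominator of at least $1+\hat\kappa^{2K-1}/s^2$. They also showed that $\hat\kappa\le1/(1-2c)$ when $c<1/2$. The resulting guarantees are exponentially small in $K$ at a fixed angle, and tend to $1/2$ as $\phi\to\pi/2$.

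Much of the later work uses the \emph{submodularity ratio} $\gamma$ of Das and Kempe \cite{das}, which is at least the smallest sparse eigenvalue $\lambda$ of the Gram matrix. Under a uniform matroid, forward regression has ratio $1-e^{-\gamma}$ \cite{das}; see \cite{elenberg} for orthogonal matching pursuit. Under a general matroid, Gatmiry and Gomez-Rodriguez \cite{gatmiry} gave a rank-dependent guarantee for the greedy algorithm. Feldman and Ward \cite{feldman} showed that, for general objectives with ratio $\gamma<1$, some dependence on the rank is necessary. Zhang \emph{et al.}~\cite{zhang} then found the worst case over such objectives to be
\begin{equation}\label{weak}
\Theta\Big(\max\Big\{\frac\gamma K,\ \frac{\gamma^2}{1+\sqrt{\gamma(1-\gamma)K}}\Big\}\Big).
\end{equation}
Randomized algorithms achieve $(1+1/\gamma)^{-2}$ \cite{chen}, $\lambda^2/(1+\lambda^2)$ \cite{thiery}, and any ratio below $1-(\gamma/(2-\gamma))^{\gamma^2/(2(1-\gamma))}$ \cite{fu}.

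At principal angle $\phi$, both $\gamma$ and $\lambda$ can be $1/(1+\rho^2)$ or smaller, as the example in Appendix~\ref{app:uniform} shows. For fixed $\phi<\pi/2$, the most that \eqref{weak} can guarantee is thus of order $K^{-2}$, and the most that the randomized bounds can guarantee is of order $K^{-2}\log K$. We obtain $K^{-4/3}$. When $\rho=1$, \eqref{weak} gives at most order $K^{-1/2}$, and we obtain a constant.

We borrow three ideas from this literature. Telescoping along a sequence of bases from $\OPT$ to $G_K$ is a standard device, used for instance in \cite{chen,thiery}. Separating the optimal elements that are already blocked from those still feasible follows \cite{gatmiry,zhang}. The partition matroid of pairs and singletons in our examples is the one used in \cite{zhang}.

\subsection{Geometric Consequences of the Principal Angle}

A linearly independent set $E$ has a \emph{dual basis} $\{e^*\}$ in $\spn(E)$, defined by $\ip{e^*}{e}=1$ and $\ip{e^*}{e'}=0$ for $e'\ne e$. Its Gram matrix is the inverse of that of $E$, and $1/\|e^*\|=\dist(e,\spn(E\setminus\{e\}))$. The angle condition bounds the dual vectors one at a time. The next lemma turns this into bounds on groups of coefficients.

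\begin{Lemma}\label{lem:angle}
Let $J\subset E\subset X$ with $|E|\le2K-1$, and let $v=\sum_{e\in E}x_ee$ be a unit vector. Then
\[
\text{(i)}\ \ \Big(\sum_{e\in J}x_e^2\Big)^{1/2}\le1+t\sqrt{|J|},
\qquad
\text{(ii)}\ \ \Big\|\sum_{e\in J}x_ee\Big\|\le1+a|J|.
\]
\end{Lemma}
\begin{IEEEproof}
Assume $J\neq\emptyset$. The set $E$ is linearly independent, and $\|e^*\|\le1/s$.

(i) Let $Q$ be the Gram matrix of the components of the elements of $J$ orthogonal to $\spn(E\setminus J)$. Then $Q_{ee}\le1$ and $(Q^{-1})_{ee}=\|e^*\|^2\le1+t^2$. Summing over the eigenvalues $q$ of $Q$,
\[
\sum_q(q^{-1/2}-q^{1/2})^2=\operatorname{tr}Q+\operatorname{tr}Q^{-1}-2|J|\le t^2|J|.
\]
The least eigenvalue $q_{\min}$ is at most $1$, so $q_{\min}^{-1/2}\le1+t\sqrt{|J|}$. Now use $1=\|v\|^2\ge x_J^TQx_J\ge q_{\min}\|x_J\|^2$.

(ii) The operator $y\mapsto\sum_{e\in J}\ip{e^*}{y}e$ is the identity on $\spn(J)$, so its $|J|$ largest singular values are at least $1$. Their sum is at most $\sum_{e\in J}\|e^*\|\le|J|/s$, by the triangle inequality for the nuclear norm. Hence the largest is at most $|J|/s-(|J|-1)=1+a|J|$. Apply the operator to $v$.
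\end{IEEEproof}

Let $d_j=f(g_j\mid G_{j-1})^{1/2}$, so that $f(G_K)=\sum_jd_j^2$. The second score in \eqref{scores} never exceeds the first. Both algorithms therefore satisfy
\begin{equation}\label{step}
|\ip{r_{j-1}}{e}|\le d_j\qquad\text{for every $e$ feasible at step $j$.}
\end{equation}
Our upper bounds on $\Gamma$ and $\Gamma_{\rm u}$ use no other property of the selection rule.

\section{Results for Uniform Matroid}

The uniform case provides the benchmark for the next section.

\begin{Theorem}[Uniform matroid]\label{thm:uniform}
For all $K\ge2$ and $\phi\in(0,\pi/2]$,
\[
\max\{\rho/\sqrt2,\ \rho^2\}\le\Gamma_{\rm u}(K,\phi)-1\le\min\{(1+\rho)^4-1,\ (1+\rho)^2\}.
\]
\end{Theorem}

See Appendix~\ref{app:uniform} for the proof. The bound $(1+\rho)^2$ is the argument of \cite{das} combined with Lemma~\ref{lem:angle}(i). The theorem shows that $\Gamma_{\rm u}=1+\Theta(\rho+\rho^2)$, and that $\Gamma_{\rm u}\sim K\cot^2\phi$ as $\rho\to\infty$.

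\section{Results for Non-uniform Matroid}

Under a non-uniform matroid, a greedy choice may block an optimal element for the rest of the run. The following form of the usual exchange lemma keeps track of this.

\begin{Lemma}\label{lem:order}
The elements of $\OPT$ can be listed as $o_1,\dots,o_K$ so that $B_i=G_i\cup\{o_{i+1},\dots,o_K\}$ is a base for $0\le i\le K$, and $o_i=g_i$ whenever $o_i\in G_K$. In particular, $o_i$ is feasible at every step $j\le i$.
\end{Lemma}
\begin{IEEEproof}
Suppose that $o_1,\dots,o_{i-1}$ have been chosen and that $G_{i-1}\cup R$ is a base, where $R$ is the rest of $\OPT$. If $g_i\in R$, put $o_i=g_i$. Otherwise $G_i\cup R$ contains a unique circuit. This circuit is not contained in $G_K$, so it has an element of $R\setminus G_K$. Take that element as $o_i$.
\end{IEEEproof}

\subsection{Bounds in Terms of Curvature}

\begin{Theorem}[Non-uniform matroid, curvature]\label{thm:curv}
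Let $\kappa\ge\max\{1,\hat\kappa\}$. Forward regression satisfies
\[
f(G_K)\ge\frac{f(\OPT)}{1+\kappa^{K-1}},
\]
and orthogonal matching pursuit satisfies
\[
f(G_K)\ge\frac{f(\OPT)}{1+\kappa^{K-2}\max\{\kappa,\ \sin^{-2}\phi\}}.
\]
\end{Theorem}

See Appendix~\ref{app:curv} for the proof. The argument for \eqref{old} passes through $G_K\cup\OPT$, which may have $2K$ elements. Ours stays within bases, and this accounts for the smaller exponent. For forward regression no further improvement is possible.

\begin{Theorem}[Exactness]\label{thm:curvtight}
For every $K\ge2$ and $\kappa>1$, there are instances of \eqref{obj} with a partition matroid of rank $K$ and $\hat\kappa\le\kappa$ on which, for both algorithms, $f(\OPT)/f(G_K)$ is arbitrarily close to $1+\kappa^{K-1}$.
\end{Theorem}

The construction is in Appendix~\ref{app:curvtight}. It uses nearly parallel vectors, and we show next that a fixed positive angle rules out exponential loss.

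\subsection{Bounds in Terms of the Principal Angle}

\begin{Theorem}[Non-uniform matroid, principal angle]\label{thm:angle}
For all $K\ge2$ and $\phi\in(0,\pi/2]$,
\begin{equation}\label{small}
\Gamma(K,\phi)\le(1+\rho)^2(1+\tau)^2.
\end{equation}
If $\tau\ge1$, then also
\begin{equation}\label{large}
\Gamma(K,\phi)\le\big[1+(1+\rho\tau^{-1/3})(1+\tau^{2/3})+(1+\rho)\tau^{1/3}\big]^2\le49\rho^2\tau^{2/3}.
\end{equation}
\end{Theorem}

See Appendix~\ref{app:angle} for the proof. When $c<1/2$ we have $t+c\le2c+2c^2\le-\ln(1-2c)$, so the right side of \eqref{small} is at most $(1-2c)^{-2\sqrt K}$. It is therefore smaller than the bound $1+(1-2c)^{-(2K-1)}$ of \cite{wang} wherever that bound applies.

To state the leading constant, we need one trajectory of the system
\begin{equation}\label{ode}
P'=P(P+H)-\frac2P,\qquad H'=\frac2P-H(P+H).
\end{equation}

\begin{Lemma}\label{lem:ode}
System \eqref{ode} has a solution on $[0,\infty)$ with $H(0)=0$ that stays in the rectangle $1\le P\le2$, $0\le H\le1$. Any such solution has $P(0)\le2^{1/3}$ and $H>0$ on $(0,\infty)$.
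\end{Lemma}
\begin{IEEEproof}
The corner $(1,1)$ is an equilibrium, so no other trajectory reaches it in finite time. Away from that corner, $H'>0$ on the bottom side, $H'<0$ on the top side, $P'<0$ on the left side, and $P'>0$ on the right side. A trajectory can thus leave only by crossing the left or the right side transversally. The values $P(0)\in[1,2]$ that lead to these two exits form disjoint, relatively open sets, which contain $1$ and $2$ respectively. By connectedness, some value belongs to neither. If $P(0)>2^{1/3}$, then $P'\ge P^2-2/P$ forces an exit on the right. Positivity of $H$ follows from the sign of $H'$ on the bottom side.
\end{IEEEproof}

\begin{Theorem}[Sharp asymptotics]\label{thm:sharp}
Let $C_*=P(0)$ for a solution as in Lemma~\ref{lem:ode}. Along any sequence of pairs $(K,\phi)$ with $K\cos^2\phi\to\infty$,
\[
\Gamma(K,\phi)=(C_*+o(1))\,(K\cot\phi)^{4/3}(\csc\phi-1)^{2/3}.
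\]
The lower bound holds already for partition matroids with parts of size at most two.
\end{Theorem}

See Appendix~\ref{app:sharp} for the proof. The theorem implies that $P(0)$ is unique. A series expansion at the equilibrium suggests $C_*\approx1.165$; we prove and use only $1\le C_*\le2^{1/3}$. Combining the theorems covers the whole range of parameters.

\begin{Cor}\label{cor}
There is an absolute constant $c_0>0$ such that, for all $K\ge2$ and $\phi\in(0,\pi/2]$,
\[
c_0(\rho+\rho^2\tau^{2/3})\le\Gamma(K,\phi)-1\le49(\rho+\rho^2\tau^{2/3}).
\]
\end{Cor}
\begin{IEEEproof}
For $\tau\ge1$ the upper bound follows from \eqref{large}. For $\tau\le1$ we have $s^2\ge1/2$ and $\rho\le\sqrt2$, so \eqref{small} gives $\Gamma-1\le(1+\rho)^4-1\le24\rho$.

Since $(Kt)^{4/3}a^{2/3}=\rho^2\tau^{2/3}(1+s)^{-2/3}$, Theorem~\ref{thm:sharp} provides an absolute $\tau_0\ge2$ such that $\Gamma\ge\rho^2\tau^{2/3}/2$ for $\tau\ge\tau_0$. As $\rho\ge\tau$, this gives the lower bound in that range. For $\tau\le\tau_0$, use $\Gamma\ge\Gamma_{\rm u}$ and Theorem~\ref{thm:uniform}.
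\end{IEEEproof}

Put $\delta=\pi/2-\phi$. The bounds of \cite{wang} give a constant ratio for small $\delta=O(1/K)$, and a ratio near $1/2$ for $\delta=o(1/K)$. By Corollary~\ref{cor}, the worst-case ratio is bounded away from zero if and only if $\tan\delta=O(K^{-1/2})$, and it tends to $1$ if and only if $\delta=o(K^{-1/2})$. At $\delta=0$ the objective is additive, and we recover the classical optimality of the greedy algorithm on matroids \cite{edmonds}. The orthogonal example with ratio near $1/2$ in \cite[Sec.~IV]{wang} does not conflict with this, because its feasible family fails the augmentation property.

\section{Conclusions}

Under a matroid constraint, the worst-case ratio of forward regression at curvature $\kappa>1$ is $1/(1+\kappa^{K-1})$. At a fixed principal angle in $(0,\pi/2)$, both greedy algorithms have a ratio of order $K^{-1}$ for uniform matroids and $K^{-4/3}$ for general ones, and we have identified both leading constants. We have not determined whether the curvature bound for orthogonal matching pursuit is exact, and we have not sharpened the bounds of \cite{wang} in the submodular range $\hat\kappa<1$.

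\appendices

\section{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}
\begin{IEEEproof}
The bound $\Gamma_{\rm u}\le(1+\rho)^4$ follows from \eqref{small}, which is proved independently in Appendix~\ref{app:angle}. For the other upper bound, choose $j$ with $Kd_j^2\le f(G_K)$. Put $E=\OPT\cup G_{j-1}$ and $J=E\setminus G_{j-1}$. There is a unit vector $v=\sum_{e\in E}x_ee$ with $f(E)-f(G_{j-1})=\ip{r_{j-1}}{v}^2$. The residue is orthogonal to $G_{j-1}$, and every element of $J$ is feasible at step $j$. By \eqref{step} and Lemma~\ref{lem:angle}(i),
\[
f(\OPT)-f(G_K)\le\Big(d_j\sum_{e\in J}|x_e|\Big)^2\le Kd_j^2(1+\rho)^2\le(1+\rho)^2f(G_K).
\]

For the lower bound, let $\xi$ be the largest root of $\xi^2=t^2(K-1+K\xi)$. Then $\xi\ge\max\{\rho/\sqrt2,\rho^2\}$. Put $\lambda=1/(1+\xi)$. Take vectors $o_1,\dots,o_K$ whose Gram matrix has eigenvalue $\lambda$ on the all-ones vector and $(K-\lambda)/(K-1)$ on its orthogonal complement. This matrix has unit diagonal, and its inverse has diagonal entries
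\[
\frac1{K\lambda}+\frac{(K-1)^2}{K(K-\lambda)}=1+\frac{\xi^2}{K-1+K\xi}=\frac1{s^2}.
\]
Add $K$ orthonormal vectors $g_1,\dots,g_K$ orthogonal to all the $o_i$. The principal angle is at least $\phi$. Choose $\eta$ with $\ip{\eta}{o_i}=1$ and $\ip{\eta}{g_i}=1+\epsilon$ for all $i$, where $\epsilon>0$. Both algorithms select the vectors $g_i$ and obtain $K(1+\epsilon)^2$, whereas $f(\{o_1,\dots,o_K\})=K/\lambda=K(1+\xi)$. Let $\epsilon\to0$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:curv}}\label{app:curv}
\begin{IEEEproof}
Use the ordering of Lemma~\ref{lem:order}, and put $\mu_i=\max_{k\ge i}f(o_k\mid G_{i-1})$. Add $o_K,o_{K-1},\dots,o_{i+1}$ to $G_{i-1}$ one at a time. By Lemma~\ref{lem:curv}, each addition multiplies the largest gain among the remaining elements of $\{o_i,\dots,o_K\}$ by at most $\kappa$. Since $B_{i-1}\setminus\{o_i\}\subset B_i$,
\[
f(B_{i-1})-f(B_i)\le f(o_i\mid B_{i-1}\setminus\{o_i\})\le\kappa^{K-i}\mu_i .
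\]
Summing over $i$ gives
\[
f(\OPT)-f(G_K)\le\sum_{i=1}^K\kappa^{K-i}\mu_i .
\]
The elements $o_i,\dots,o_K$ are feasible at step $i$. For forward regression this gives $\mu_i\le d_i^2$. For orthogonal matching pursuit, \eqref{scores} and \eqref{step} give $\mu_1\le d_1^2$ and $\mu_i\le d_i^2/s^2$ for $i\ge2$. Both claims now follow from $\sum_id_i^2=f(G_K)$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:curvtight}}\label{app:curvtight}
\begin{IEEEproof}
Fix $\beta\in(1,\kappa)$ and orthonormal vectors $\ket1,\dots,\ket{K+1}$. Put $\alpha_1=(1-\beta)/(1+\beta)$, and define $\alpha_2,\dots,\alpha_{K+1}>0$ by
\[
\sum_{l>j}\alpha_l^2=(1-\alpha_1)^2\beta^{-j},\qquad j=1,\dots,K.
\]
For $j=1$ the right side equals $1-\alpha_1^2$, so $o=\sum_l\alpha_l\ket l$ is a unit vector. Let $\psi(u)=\sum_{l=1}^Ku^{l-1}\ket l$. For small $\epsilon,\theta>0$, set
\[
g_k=\frac{\psi(k\theta)}{\|\psi(k\theta)\|}\quad(1\le k\le K),\qquad
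\eta=\ket1-\epsilon\sum_{l=2}^K\ket l+\frac{1-\alpha_1}{\alpha_{K+1}}\ket{K+1}.
\]
The parts of the matroid are $\{g_1,o\},\{g_2\},\dots,\{g_K\}$.

Any $j$ of the vectors $g_k$ span the same space as the divided differences of $\psi$ of orders $0,\dots,j-1$ at the corresponding nodes. As $\theta\to0$, these differences tend to $\ket1,\dots,\ket j$. The limits together with $o$ are linearly independent, so all values of $f$ converge. For a set $E$ of $j$ of the vectors $g_k$, and a further such vector $g$, the limiting gains are
\[
\begin{array}{c|cc}
 & j=0 & j\ge1\\ \hline
f(g\mid E) & 1 & \epsilon^2\\
f(o\mid E) & 1+O(\epsilon) & \beta^j+O(\epsilon)\\
f(g\mid E+o) & \beta+O(\epsilon) & \beta^j(\beta-1)+O(\epsilon).
\end{array}
\]
The first two rows follow from \eqref{scores}, and the third from \eqref{sym}.

Take $\epsilon$ small, and then $\theta$ small. All gains are positive, and within each row a gain grows by a factor less than $\kappa$ when one more vector $g_k$ is added. Thus, for every set $S\subset X$ and every pair of distinct elements outside it, one of the two orderings $(e,e')$ of the pair satisfies $f(e\mid S+e')\le\kappa f(e\mid S)$. By \eqref{sym}, both orderings satisfy
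\[
f(e\mid S+e')-f(e\mid S)\le(\kappa-1)\max\{f(e\mid S),f(e'\mid S)\}.
\]
Hence $\hat\kappa\le\kappa$.

At the first step, the score of $g_k$ is $1-\epsilon k\theta+O(\theta^2)$ and the score of $o$ is $1-\epsilon\sum_{l=2}^K\alpha_l$. Both algorithms choose $g_1$. This blocks $o$, so they end with $\{g_1,\dots,g_K\}$, of value $1+(K-1)\epsilon^2$. The only other base is $\{o,g_2,\dots,g_K\}$, and its value tends to $1+\beta^{K-1}+O(\epsilon)$. Let $\theta\to0$, then $\epsilon\to0$, then $\beta\to\kappa$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:angle}}\label{app:angle}
\begin{IEEEproof}
Use the ordering of Lemma~\ref{lem:order}. Put $F=f(G_K)$ and $V=f(\OPT)^{1/2}$, and let $v=\sum_ix_io_i$ be a unit vector with $\ip{\eta}{v}=V$.

The vector $\eta-r_{i-1}$ lies in $\spn(G_{i-1})$ and has norm at most $\sqrt F$. Since $o_i\notin G_{i-1}$, the angle condition and \eqref{step} give $|\ip{\eta}{o_i}|\le d_i+c\sqrt F$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:angle}(i),
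\[
V\le\sum_i|x_i|(d_i+c\sqrt F)\le(1+\rho)(1+\tau)\sqrt F.
\]
This proves \eqref{small}.

For \eqref{large}, split the optimal elements at step $j$:
\[
V=\ip{\eta-r_{j-1}}{v}+\sum_{i\ge j}x_i\ip{r_{j-1}}{o_i}+\sum_{i<j}x_i\ip{r_{j-1}}{o_i}.
\]
The elements $o_i$ with $i\ge j$ are feasible at step $j$. By \eqref{step} and Lemma~\ref{lem:angle}(i),
\begin{equation}\label{split}
V\le\sqrt F+(1+\rho)\sqrt K\,d_j+\sum_{i<j}x_i\ip{r_{j-1}}{o_i},\qquad 1\le j\le K.
\end{equation}
Let $i<j$. If $o_i=g_i$, then $\ip{r_{j-1}}{o_i}=0$. Otherwise $o_i\notin G_K$, while $r_{i-1}-r_{j-1}$ lies in $\spn(G_K)$ and has norm at most $\sqrt F$. In both cases $|\ip{r_{j-1}}{o_i}|\le d_i+c\sqrt F$. Apply Lemma~\ref{lem:angle}(i) to the first $j-1$ coefficients only. The last sum in \eqref{split} is then at most
\[
(1+t\sqrt{j-1})(1+c\sqrt{j-1})\sqrt F.
\]
If $\tau\ge1$, then $N=\lceil K\tau^{-2/3}\rceil\le K$, and some $j\le N$ has $d_j^2\le F/N$. For this $j$ we have $j-1\le K\tau^{-2/3}$ and $\sqrt K\,d_j\le\tau^{1/3}\sqrt F$, which gives the first inequality of \eqref{large}. Since $\rho\ge\tau\ge1$, the three terms in the bracket are at most $1$, $4$, and $2$ times $\rho\tau^{1/3}$, respectively.
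\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\subsection{Scales and Auxiliary Functions}

Define
\[
n=(Kt/a)^{2/3}=(1+s)^{2/3}K\tau^{-2/3},\qquad V_0=an=Kt/\sqrt n .
\]
The claim is that $\Gamma/V_0^2\to C_*$. As $\tau\to\infty$,
\begin{equation}\label{scales}
n\to\infty,\qquad n=o(K),\qquad nc^2=\Theta(\tau^{4/3}),\qquad V_0=\Theta(\tau^{4/3}/s).
\end{equation}
Fix $U>0$, and put $m=\lceil Un\rceil$ and $u_j=j/n$. Then $m=o(K)$. All error terms below refer to $\tau\to\infty$ with $U$ fixed, and are uniform in $\phi$, in the indices, and in the instance. At the end we let $U\to\infty$.

From the solution in Lemma~\ref{lem:ode}, define the positive functions
\[
T(u)=\exp\Big(-\int_0^u(P+H)\Big),\qquad D=\sqrt{T(P+H)},\qquad Y=\frac{PT}2,\qquad W=\frac TD.
\]
Equations \eqref{ode} give $(P+H)'=P^2-H^2$, and differentiation yields
\begin{equation}\label{ids}
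T'=-D^2,\quad D'=-HD,\quad W'=-PW,\quad (Y^2)'=-T^2,\quad (H/T)'=1/Y.
\end{equation}
The functions $T,D,Y,W$ decrease strictly to $0$. Also $D(0)=\sqrt{C_*}$ and $W(0)=1/\sqrt{C_*}\le1$. Integrating \eqref{ids},
\begin{equation}\label{ints}
\int_0^\infty D^2=1,\qquad \int_u^\infty T^2=Y(u)^2,\qquad \int_0^u\frac1Y=\frac{H(u)}{T(u)}.
\end{equation}
By Fubini's theorem, the last two identities imply $\int_0^\infty TH=\int_0^\infty Y$. Hence
\begin{equation}\label{one}
\int_0^\infty(TP+Y)=\int_0^\infty D^2=1.
\end{equation}

\subsection{Upper Bound}

Keep the notation of Appendix~\ref{app:angle}, and scale $\eta$ so that $F=1$. Let $q_1,\dots,q_K$ be the Gram--Schmidt vectors of $g_1,\dots,g_K$, signed so that $r_{j-1}-r_j=d_jq_j$.

We average \eqref{split} over $j$. Put $\lambda_j=W(u_j)-W(u_{m+1})\in[0,1]$ for $j\le m+1$, and $w_j=\lambda_j-\lambda_{j+1}$ for $j\le m$. For $i\le m$,
\[
\sum_{i<j\le m}w_jr_{j-1}=\lambda_{i+1}r_i-z_i,\qquad\text{where } z_i=\sum_{i<l\le m}\lambda_{l+1}d_lq_l .
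\]
By \eqref{step}, $|\ip{r_i}{o_i}|\le2d_i$. Multiply \eqref{split} by $w_j$, sum over $j\le m$, and use Lemma~\ref{lem:angle}(i):
\begin{equation}\label{avg}
\lambda_1V\le1+(1+\rho)\sqrt K\sum_{j\le m}w_jd_j+2(1+t\sqrt m)+\Big|\sum_{i\le m}x_i\ip{z_i}{o_i}\Big|.
\end{equation}

To estimate the last sum, cut $\{1,\dots,m\}$ into consecutive blocks of length $\ell=\lceil\tau/c^2\rceil$, the last possibly shorter. For a block $J$, put $z_J=z_{\max J}$. Then $\|z_J\|\le\|z_i\|$ for $i\in J$, and $z_J=0$ for the last block. Lemma~\ref{lem:angle}(ii) gives
\[
\Big|\sum_{i\in J}x_i\ip{z_J}{o_i}\Big|\le(1+a\ell)\|z_J\|\le(a+1/\ell)\sum_{i\in J}\|z_i\|.
\]
For $i\in J$, the vector $z_i-z_J$ lies in $\spn(q_{i+1},\dots,q_K)$ and has norm at most $\|d_J\|=(\sum_{l\in J}d_l^2)^{1/2}$. Either $o_i=g_i$, which is orthogonal to that span, or $o_i\notin G_K$. In both cases $|\ip{z_i-z_J}{o_i}|\le c\|d_J\|$. These differences contribute at most
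\[
\sum_Jc\sqrt\ell\,\|x_J\|\,\|d_J\|\le c\sqrt\ell\,(1+t\sqrt m)=O(\tau^{7/6}/s)=o(V_0).
\]
By \eqref{scales}, the first and third terms of \eqref{avg} are also $o(V_0)$. Since $a\ell\ge\tau/2$, we have $a+1/\ell=(1+o(1))V_0/n$. Moreover, $(1+\rho)\sqrt K=(1+o(1))V_0\sqrt n$, and $w_j=(1+o(1))(PW)(u_j)/n$ by \eqref{ids}. Therefore
\begin{equation}\label{reduced}
\lambda_1V\le(1+o(1))V_0\,\Sigma+o(V_0),\qquad
\Sigma=\frac1n\sum_{j\le m}\Big[(PW)(u_j)\sqrt n\,d_j+\|z_j\|\Big].
\end{equation}

By the arithmetic--geometric mean inequality,
\[
2\sqrt n\,d_j\le D(u_j)+\frac{nd_j^2}{D(u_j)},\qquad
2\|z_j\|\le Y(u_j)+\frac1{Y(u_j)}\sum_{j<l\le m}W(u_l)^2d_l^2 .
\]
Substitute these bounds into $2\Sigma$. Since $1/Y$ increases, \eqref{ints} shows that the coefficient of $d_l^2$ is at most
\[
\Big(\frac{PW}D+\frac{W^2H}T\Big)(u_l)=\Big(\frac P{P+H}+\frac H{P+H}\Big)(u_l)=1.
\]
The remaining terms form a Riemann sum of $TP+Y$, which is at most $1+o(1)$ by \eqref{one}. As $\sum_ld_l^2=1$, we get $\Sigma\le1+o(1)$. Now \eqref{reduced} yields
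\[
\limsup\frac{\sqrt\Gamma}{V_0}\le\frac1{W(0)-W(U)},
\]
and the right side tends to $\sqrt{C_*}$ as $U\to\infty$.

\subsection{Lower Bound}

We first describe a family of ground sets whose principal angle is easy to check.

\begin{Lemma}\label{lem:build}
Suppose that $A\in\mathbb R^{K\times m}$, $x\in\mathbb R^K$, and $\nu_1,\dots,\nu_K>0$ satisfy, for all $i$ and $j$,
\begin{equation}\label{cond}
A^Tx=0,\qquad \frac1{\nu_i}+\sum_lA_{il}^2\le1,\qquad \nu_i+x_i^2\le\frac1{s^2},\qquad \sum_k\nu_kA_{kj}^2\le t^2 .
\end{equation}
Let $g_1,\dots,g_m$ be orthonormal. Let $p_1,\dots,p_K$ be orthogonal to them, with Gram matrix $(\operatorname{diag}(\nu)+xx^T)^{-1}$. Put $o_i=p_i+\sum_jA_{ij}g_j$. Then the vectors $g_j$ and $o_i$ are linearly independent, and each makes an angle of at least $\phi$ with the span of the others. Moreover, $0<\|\sum_ix_io_i\|\le1$ if $x\ne0$.
\end{Lemma}
\begin{IEEEproof}
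Independence follows from that of the $p_i$. Let $\{p_i^*\}$ be their dual basis, whose Gram matrix is $\operatorname{diag}(\nu)+xx^T$. The dual basis of the full family is
\[
o_i^*=p_i^*,\qquad g_j^*=g_j-\sum_iA_{ij}p_i^*.
\]
Thus $\|o_i^*\|^2=\nu_i+x_i^2$ and, since $A^Tx=0$, $\|g_j^*\|^2=1+\sum_i\nu_iA_{ij}^2$. Both are at most $1/s^2$. With $Z=\sum_kx_k^2/\nu_k$, the Sherman--Morrison formula gives
\begin{equation}\label{pnorm}
\|p_i\|^2=\frac1{\nu_i}\Big(1-\frac{x_i^2/\nu_i}{1+Z}\Big),\qquad
\Big\|\sum_ix_io_i\Big\|^2=\Big\|\sum_ix_ip_i\Big\|^2=\frac Z{1+Z}.
\end{equation}
In particular $\|o_i\|\le1$. The sine of the angle between a member $e$ and the span of the others is $1/(\|e\|\|e^*\|)\ge s$.
\end{IEEEproof}

\emph{The parameters.} Call $i$ \emph{early} if $i\le m$, and \emph{late} otherwise. For early $i$, set
\[
\nu_i=\frac1s,\qquad x_i=\frac{\sqrt{1-s}}s,\qquad
A_{ij}=\begin{cases}-\sqrt{\dfrac{1-s}n}\;\dfrac{T(u_j)}{Y(u_i)},& i<j\le m,\\[2mm] 0,& j\le i.\end{cases}
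\]
For late $i$, set $x_i=(1-1/\tau)t$, $A_{ij}=\zeta_j$, and $\nu_i=(1-\sum_j\zeta_j^2)^{-1}$, where $\zeta_j$ is determined by $A^Tx=0$. By \eqref{ints} and $Kt=an^{3/2}$,
\[
\zeta_j=\frac{a\,T(u_j)\sum_{i<j}1/Y(u_i)}{\sqrt n\,(K-m)(1-1/\tau)t}=\frac{H(u_j)+o(1)}n .
\]
In particular, $\nu_i=1+O(1/n)$ for late $i$.

We verify the other three conditions of \eqref{cond} for large $\tau$. Let $i$ be early. Since $T$ decreases, \eqref{ints} gives $\sum_jA_{ij}^2\le1-s$, which is the second condition. The third holds with equality. Now let $i$ be late. The second condition holds with equality. The third holds because $x_i^2\le t^2-t^2/\tau$, while $1/n=o(t^2/\tau)$ by \eqref{scales}.

For the fourth condition, use $Y\ge T/2$, $T'\le-T$, and $2a\le t^2$. The early rows contribute at most
\[
a\,T(u_j)^2\int_0^{u_j}Y^{-2}\le4a\int_0^{u_j}e^{-2(u_j-u)}\,du\le t^2\big(1-e^{-2(U+1)}\big).
\]
The late rows contribute $O(K/n^2)=O(t^2\tau^{-2/3})$. The total is therefore at most $t^2$ for large $\tau$.

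\emph{The instance.} The ground set consists of the vectors $g_j$ and $\hat o_i=o_i/\|o_i\|$ from Lemma~\ref{lem:build}. Its principal angle is at least $\phi$. The parts of the matroid are $\{g_i,\hat o_i\}$ for early $i$ and $\{\hat o_i\}$ for late $i$, so the rank is $K$. Put $d_j=D(u_j)/\sqrt n$, a strictly decreasing sequence. Since $D'=-HD$,
\[
R_j:=\sum_{l=j}^m\zeta_ld_l=\frac{D(u_j)-D(U)+o(1)}{\sqrt n}.
\]
Using linear independence, choose $\eta$ so that
\[
\ip{\eta}{g_j}=d_j,\qquad \ip{\eta}{o_i}=0\ \ (i\text{ early}),\qquad \ip{\eta}{o_i}=R_1\ \ (i\text{ late}).
\]

\emph{The greedy run.} Suppose that $j\le m$ and that $g_1,\dots,g_{j-1}$ have been chosen. The residue is $\eta-\sum_{l<j}d_lg_l$. Under either rule, the feasible elements have the following scores.
\begin{itemize}
\item A vector $g_l$ with $l\ge j$ has score $d_l$.
\item An early $\hat o_i$ with $i\ge j$ has score $0$, because $A_{il}=0$ for $l<j$.
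\item A late $\hat o_i$ has score at most $R_j/\|p_i\|$. The $K-m$ late indices have equal parameters, so \eqref{pnorm} gives $\|p_i\|=1-o(1)$. Since $D(U)>0$, the score is less than $d_j$ for large $\tau$.
\end{itemize}
Both algorithms therefore choose $g_1,\dots,g_m$ in order. After that only late elements are feasible. All of them are orthogonal to the residue, which never changes again. Thus
\[
f(G_K)=\sum_{j\le m}d_j^2\le\int_0^\infty D^2=1.
\]
On the other hand, $\{\hat o_1,\dots,\hat o_K\}$ is a base, and Lemma~\ref{lem:build} gives
\[
f(\OPT)^{1/2}\ge\sum_ix_i\ip{\eta}{o_i}=(K-m)(1-1/\tau)\,tR_1=\big(D(0)-D(U)+o(1)\big)V_0 .
\]
Letting $U\to\infty$ yields $\liminf\sqrt\Gamma/V_0\ge\sqrt{C_*}$. Together with the upper bound, this proves Theorem~\ref{thm:sharp}. \hfill\IEEEQED

\begin{thebibliography}{99}

\bibitem{wang}
Y.~Wang, Z.~Zhang, E.~K.~P.~Chong, A.~Pezeshki, and L.~Scharf, ``Subspace selection for projection maximization with matroid constraints,'' arXiv:1507.04822, 2015.

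\bibitem{natarajan}
B.~K.~Natarajan, ``Sparse approximate solutions to linear systems,'' \emph{SIAM Journal on Computing}, vol.~24, no.~2, pp.~227--234, 1995.

\bibitem{fisher}
M.~L.~Fisher, G.~L.~Nemhauser, and L.~A.~Wolsey, ``An analysis of approximations for maximizing submodular set functions---II,'' \emph{Mathematical Programming Studies}, vol.~8, pp.~73--87, 1978.

\bibitem{zwang}
Z.~Wang, W.~Moran, X.~Wang, and Q.~Pan, ``Approximation for maximizing monotone non-decreasing set functions with a greedy method,'' \emph{Journal of Combinatorial Optimization}, DOI 10.1007/s10878-014-9707-3, 2014.

\bibitem{das}
A.~Das and D.~Kempe, ``Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection,'' in \emph{Proc. 28th International Conference on Machine Learning}, 2011, pp.~1057--1064.

\bibitem{elenberg}
E.~R.~Elenberg, R.~Khanna, A.~G.~Dimakis, and S.~Negahban, ``Restricted strong convexity implies weak submodularity,'' \emph{Annals of Statistics}, vol.~46, no.~6B, pp.~3539--3568, 2018.

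\bibitem{gatmiry}
K.~Gatmiry and M.~Gomez-Rodriguez, ``Non-submodular function maximization subject to a matroid constraint, with applications,'' arXiv:1811.07863, 2018.

\bibitem{feldman}
M.~Feldman and J.~Ward, ``On maximizing a weakly submodular function over a matroid constraint via the greedy algorithm,'' arXiv:2609.05008, 2026.

\bibitem{zhang}
Q.~Zhang, S.~Fu, S.~Chen, C.~Qian, and D.~Tao, ``When weak submodularity meets matroids: How does standard greedy behave?'' arXiv:2610.26967, 2026.

\bibitem{chen}
L.~Chen, M.~Feldman, and A.~Karbasi, ``Weakly submodular maximization beyond cardinality constraints: Does randomization help greedy?'' in \emph{Proc. 35th International Conference on Machine Learning}, 2018, pp.~804--813.

\bibitem{thiery}
T.~Thiery and J.~Ward, ``Two-sided weak submodularity for matroid constrained optimization and regression,'' in \emph{Proc. 35th Conference on Learning Theory}, 2022, pp.~3605--3634.

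\bibitem{fu}
S.~Fu, Y.~Qiao, D.~Tao, Z.~Wan, and Q.~Zhang, ``Poisson exchange beyond submodularity: Effective approximation algorithms for offline and online subset selection over matroids,'' arXiv:2609.24569, 2026.

\bibitem{edmonds}
J.~Edmonds, ``Matroids and the greedy algorithm,'' \emph{Mathematical Programming}, vol.~1, pp.~127--136, 1971.

\end{thebibliography}

\end{document}
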